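# The Price of Fixing an Approximate Backbone in the Weighted Maximum Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted MAX-SAT instance can be reduced by fixing literals believed to lie in its backbone. Jiang, Xuan and Hu showed that a fixed fraction of the true backbone cannot be found in polynomial time unless $P=NP$. This leaves open whether the mistakes have to be costly. We determine their cost when the algorithm chooses the variables to fix and the reduced instance is then solved exactly. Our lower bounds assume $P\ne NP$ for deterministic algorithms and $RP\ne NP$ for randomized ones. The matching algorithms are randomized.

Consider $n$ variables, clauses of length at most a constant $k\ge3$, and $r\le c_kn$ fixed literals, where $c_k>0$ is a constant. The share of the optimal advantage over a random assignment that can be kept with probability $9/10$ is $1/(r\,n^{\lfloor (k-3)/2\rfloor})$, up to a factor $n^{\varepsilon}$. Thus fixing a single literal costs at most a constant factor for $k=3,4$, but at least a factor $n^{1-\varepsilon}$ for $k=5$. For instances encoding parity equations on exactly $k\ge3$ variables, the threshold for the expected share kept after fixing a fraction $\delta$ of the variables is $(1-\delta)^k$. Measured by total satisfied weight, the least expected relative loss is $\delta/2-O(\delta^2)$, and the lower bound holds already for $k=2$.

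## 1. Introduction

The weighted Maximum Satisfiability problem (weighted MAX-SAT) asks for a truth assignment that maximizes the total weight of the satisfied clauses. The backbone of an instance is the set of literals shared by all optimal assignments. Fixing these literals shrinks the instance without changing its optimum, and estimates of the backbone have been used to guide local search [1, 2].

Jiang, Xuan and Hu [1] proved that no fixed fraction of the backbone can be retrieved in polynomial time unless $P=NP$. Their proof fixes one correct literal at a time, and they suggest the same multilevel reduction as a heuristic. Such a heuristic does not need correct literals, however. It only needs the reduced instance to retain a good solution. Their theorem is consistent with an algorithm that fixes many literals, some of them wrongly, at almost no cost.

Other earlier work does not settle this question either. The results of [3, 4, 5] on backbones and partial solutions require correct literals. Hamming approximation [6, 7], including the recent results at distance $n/2$ (see [8] and its references), counts wrong literals without measuring the weight that they cost. The closest work concerns complete assignments: Håstad's optimal inapproximability results [9], and the study of the advantage over a random assignment [10, 11]. Lower bounds for complete assignments do not transfer directly, since in our setting the remaining variables are optimized for free.

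In this paper we prove the three pairs of bounds in Tab. 1. Here $j=\lfloor (k-1)/2\rfloor$, the constants $\varepsilon>0$ and $\delta\in(0,1)$ are arbitrary, $c_k>0$ depends only on $k$, and $C$ is absolute. The last column assumes $P\neq NP$ for deterministic algorithms and $RP\ne NP$ for randomized ones.

**Tab. 1 Share of the objective that survives the fixing**

| Instances | Objective | Fixed literals | Attained in randomized polynomial time | Not attainable in polynomial time |
|---|---|---|---|---|
| weighted MAX-$k$-SAT, $k\ge3$ | advantage, with probability $9/10$ | $1\le r\le c_kn$ | $c_k/(r\,n^{j-1})$ | $n^\varepsilon/(r\,n^{j-1})$ |
| $k$-parity, $k\ge3$ | expected advantage | $\lceil\delta n\rceil$ | $(1-\delta)^k-o(1)$ | $(1-\delta)^k+\varepsilon$ |
| weighted MAX-$k$-SAT, $k\ge2$ | expected weight | $\lceil\delta n\rceil$ | $1-\delta/2-o(1)$ | $1-\delta/2+C\delta^2$ |

By the first row, for $k=5$ the very first literal of a multilevel reduction can destroy all but an $n^{-1+\varepsilon}$ share of the advantage. This holds even if every variable belongs to the backbone. In the other two rows, the bound is attained by giving random values to random variables. Hence, up to the stated error terms, no efficient method of approximating the backbone has a better worst-case guarantee than guessing.

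Section 2 contains the definitions and the known results that we use. Section 3 proves the lower bounds, and Section 4 gives the matching algorithms. Section 5 discusses what remains open.

## 2. Preliminaries

We write true as $1$ and false as $-1$.

**Definition 1.** A *weighted MAX-$k$-SAT instance* $\Phi$ consists of $n$ Boolean variables and a list of clauses, each with at most $k$ literals and a positive rational weight. Let $w(x)$ be the weight satisfied by $x\in\{\pm1\}^n$, and let $\mathrm{AVG}(\Phi)$ be its mean over uniform $x$. Put
$$H_\Phi(x)=w(x)-\mathrm{AVG}(\Phi),\qquad \mathrm{OPT}(\Phi)=\max_x w(x),\qquad \mathrm{adv}(\Phi)=\max_x H_\Phi(x).$$
We call $\mathrm{adv}(\Phi)$ the *advantage* of $\Phi$. We regard $H_\Phi$ as a multilinear polynomial. It has degree at most $k$ and no constant term.

**Definition 2.** An *$r$-fixing* $\sigma$ assigns values to $r$ of the variables. We write $\mathrm{OPT}(\Phi|\sigma)$ and $\mathrm{adv}(\Phi|\sigma)$ for the maxima of $w$ and $H_\Phi$ over the assignments extending $\sigma$. The *loss* of $\sigma$ is
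$$\mathrm{OPT}(\Phi)-\mathrm{OPT}(\Phi|\sigma)=\mathrm{adv}(\Phi)-\mathrm{adv}(\Phi|\sigma)\ge0 .$$
A *uniform* $r$-fixing gives independent uniform values to a uniformly chosen set of $r$ variables.

Every subset of the backbone has loss zero. By imposing a clock and a default output, we may assume that a fixing algorithm always returns a fixing of the required size in polynomial time.

**Definition 3.** A weighted MAX-$k$-SAT instance $\Phi$ is a *$k$-parity instance* if $H_\Phi$ is homogeneous of degree $k$. The usual clause encoding of weighted linear equations modulo 2, with exactly $k$ variables in each equation, has this property.

We use the following published facts.

**Fact 1** [12]. It is NP-complete to decide whether a simple graph has a cut with at least a given number of edges. Moreover, a clause of three literals can be replaced by ten clauses of at most two literals, using one new variable, with the following property. The best value of the new variable satisfies seven of them if the original clause is true, and six otherwise.

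**Fact 2** [9]. For all $k\ge3$ and $\eta>0$, there is a polynomial time map from CNF formulas to lists of linear equations modulo 2, each on exactly $k$ distinct variables, with the following property. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\eta/2$ of the equations. Otherwise no assignment satisfies more than a fraction $1/2+\eta/2$.

**Fact 3** (PCP theorem [13]). There are a rational $\gamma_0>0$ and a polynomial time map from CNF formulas to formulas with three literals per clause, with the following property. Satisfiable formulas have satisfiable images. For an unsatisfiable formula, every assignment falsifies at least a fraction $\gamma_0$ of the clauses of the image.

**Fact 4** (Bonami's lemma [14, Section 9.1]). Every polynomial $H$ of degree at most $k$ satisfies $\mathbb E H^4\le 9^k(\mathbb E H^2)^2$ under the uniform distribution on $\{\pm1\}^n$.

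## 3. Computational Complexity for Approximate Backbone

### 3.1 Polynomials and Candidate Formulas

Each reduction hides a constant number of candidate formulas in one instance. A good fixing then tells us which candidate can safely be discarded. Lemma 1 is the standard translation of polynomials into clauses. Lemma 2 is the list-pruning argument from the theory of membership comparable sets [15]. Related pruning appears in [7, 8].

**Lemma 1.** Fix $k$. Given a rational polynomial $Q$ of degree at most $k$, one can construct in polynomial time a weighted MAX-$k$-SAT instance $\Phi$ on the same variables with $H_\Phi=Q-\mathbb EQ$ on $\{\pm1\}^n$.

**Proof.** Make $Q$ multilinear using $x_i^2=1$. A nonconstant monomial $c\prod_{i\in S}x_i$ with $c\neq0$ is negative on half of the assignments to $S$. For each of them, add the clause on $S$ that only this assignment falsifies, with weight $2|c|$. The satisfied weight of these clauses equals the monomial plus a constant. ∎

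**Lemma 2.** Fix an integer $M\ge2$ and $\gamma>0$. Suppose that a polynomial time procedure maps any CNF formulas $\varphi_1,\dots,\varphi_M$ to nonnegative scores $\xi_1,\dots,\xi_M$ with sum at most $1$. Suppose also that $\mathbb E\,\xi_m\ge 1/M+\gamma$ whenever $\varphi_m$ is the only satisfiable formula among them. Then $P=NP$ if the procedure is deterministic, and $RP=NP$ if it is randomized.

**Proof.** To decide a formula $\varphi$ with $\ell$ variables, keep a list that initially contains only $\varphi$. For each variable in turn, replace every entry by its two restrictions on that variable. Then, while the list has at least $M$ entries, score $M$ of them and delete one with the least score. That score is at most $1/M$.

Suppose the procedure is deterministic. If exactly one of the $M$ entries is satisfiable, it is not deleted. In the other cases, no deletion can remove the last satisfiable entry of the list. There are at most $M\ell$ deletions. At the end all entries are constants, and $\varphi$ is satisfiable exactly when one of them is true.

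For a randomized procedure, average the scores over $L$ independent runs. By Hoeffding's inequality, a deletion removes the only satisfiable entry with probability at most $e^{-2\gamma^2L}$. Taking $L=O(\log (M\ell))$ makes the total error at most $1/2$. An unsatisfiable formula is never accepted. ∎

### 3.2 Loss of Advantage in Weighted MAX-$k$-SAT

Fix $k\ge3$ and $j=\lfloor(k-1)/2\rfloor$. We use four candidates. Each has a switch $t\in[-1,1]$ and makes a positive contribution only if $t$ is extremely close to $1$. The variables that form the switches of two candidates store the solutions of the other two. As a result, every literal moves some switch away from $1$.

The penalty for moving a switch is steep. However, it vanishes to order $2j$ at the origin, where random assignments concentrate, so it barely changes the average. Hiding an NP-hard question in whether a polynomial exceeds its value at a flat point is an idea found in Murty and Kabadi [16].

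Index the candidate formulas by $m=(a,b)\in\{1,2\}\times\{\pm1\}$. By Fact 1, we can turn $\varphi_m$ into a simple graph $G_m$ on $\{1,\dots,s\}$ and an integer $1\le\kappa_m\le s^2$, such that $\varphi_m$ is satisfiable exactly when $G_m$ has a cut of size at least $\kappa_m$. Adding isolated vertices makes $s$ common to the four graphs and larger than any given constant. For $y\in[-1,1]^s$ put
$$q_m(y)=\frac14\sum_{uv\in E(G_m)}(y_u-y_v)^2 .$$
This function is convex, so its maximum is the size of a maximum cut. Also $0\le q_m(y)\le s\|y\|^2$, where the norm is Euclidean.

**Definition 4.** Let $N\ge1$, $n=8sN$ and $1\le r\le n$. Divide $n$ variables into halves $1$ and $2$, and divide each half into $s$ blocks of $4N$ variables. Let $x^{a,u}$ be block $u$ of half $a$. Choose $h_{1},h_{-1}\in\{\pm1\}^{4N}$ orthogonal to each other and to the all-ones vector. For $m=(a,b)$ define
$$t_m(x)=b\cdot(\text{mean of the variables in half }a),\qquad y_m(x)=\Big(\frac{\langle h_b,\,x^{3-a,u}\rangle}{4N}\Big)_{u=1}^{s}.$$
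With $\theta=r/(6s^2n)$ and $K=s/\theta$, put
$$F_m(t,y)=t^{2j-2}\Big[q_m(y)-K(1-t)\|y\|^2-\big(\kappa_m-\tfrac12\big)\,t^2\,\frac{1+t}{2}\Big],$$
where $t^0=1$. The *switch polynomial* is $Q(x)=\sum_m F_m(t_m(x),y_m(x))$. Its degree is at most $2j+1\le k$.

**Lemma 3.** Let $t\in[-1,1]$ and $y\in[-1,1]^s$. If $t\le1-\theta$, or if $\varphi_m$ is unsatisfiable, then $F_m(t,y)\le0$.

**Proof.** The factor $t^{2j-2}$ and both subtracted terms are nonnegative. If $t\le1-\theta$, then $K(1-t)\|y\|^2\ge s\|y\|^2\ge q_m(y)$, so the bracket is nonpositive.

Now let $t>1-\theta$ and let $\varphi_m$ be unsatisfiable. Then $q_m(y)\le\kappa_m-1$ and $t^2(1+t)/2\ge(1-\theta)^3\ge1-3\theta$. The bracket is therefore at most
$$\kappa_m-1-(\kappa_m-\tfrac12)(1-3\theta)\le-\tfrac12+3\theta s^2\le0 .\qquad ∎$$

**Lemma 4.** The switch polynomial has the following properties.

(1) If some $\varphi_m$ is satisfiable, then $\max_x Q(x)\ge1/2$.

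(2) From any $r$-fixing $\sigma$ one can compute in polynomial time an index $m(\sigma)$ such that, if $\varphi_{m(\sigma)}$ is the only satisfiable candidate, then $Q\le0$ on every extension of $\sigma$.

(3) $|\mathbb EQ|\le C_k\,s^5/(r\,n^{j-1})$, where $C_k$ depends only on $k$.

**Proof.** (1) Let $m=(a,b)$, and let $y\in\{\pm1\}^s$ describe a cut of size at least $\kappa_m$. Set every variable of half $a$ to $b$, and set $x^{3-a,u}=y_uh_b$. Then $(t_m,y_m)=(1,y)$ and $F_m(1,y)\ge1/2$.

By orthogonality, the candidate $(a,-b)$ has arguments $(-1,0)$, and the two remaining candidates have arguments $(0,0)$. Each $F_{m'}$ vanishes at both of these points.

(2) Classify the fixed variables by their half and their value. For some $m=(a,b)$, at least $r/4$ variables of half $a$ are fixed to $-b$. Let $m(\sigma)$ be the first such $m$. Every extension of $\sigma$ has
$$t_m\le1-\frac{2(r/4)}{n/2}=1-\frac rn\le1-\theta .$$
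If the other three candidates are unsatisfiable, Lemma 3 shows that all four terms of $Q$ are nonpositive.

(3) Since $K\ge s$, we have
$$|F_m(t,y)|\le 3K\,t^{2j-2}\|y\|^2+s^2t^{2j}.$$
For uniform $x$, the quantities $t_m$ and $y_m$ are independent because they use different halves. We have $\mathbb E\|y_m\|^2=s/(4N)=2s^2/n$. As $t_m$ is a mean of $n/2$ independent signs, $\mathbb E\,t_m^{2i}\le(2i-1)!!\,(2/n)^i$. Hence $\mathbb E|F_m|=O_k(Ks^2n^{-j})$. Substituting $K=6s^3n/r$ and summing over $m$ gives the claim. ∎

**Theorem 1.** Fix $k\ge3$, $\varepsilon>0$, and a function $r=r(n)\in\{1,\dots,n\}$ computable in time polynomial in $n$. Let $j=\lfloor(k-1)/2\rfloor$. Unless $P=NP$, no deterministic polynomial time algorithm finds, for every weighted MAX-$k$-SAT instance with sufficiently many variables, an $r$-fixing $\sigma$ with
$$\mathrm{adv}(\Phi|\sigma)\ \ge\ \frac{n^{\varepsilon}}{r\,n^{j-1}}\;\mathrm{adv}(\Phi).$$
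Unless $RP=NP$, no randomized polynomial time algorithm does so with probability at least $9/10$. Both statements hold even for instances with a unique optimal assignment.

**Proof.** Suppose that such an algorithm exists, and put $\rho=n^\varepsilon/(rn^{j-1})$. A fixing cannot increase the advantage, so $\rho\le1$ for all large $n$. Also $\rho\ge n^{-j}$.

Given four formulas, build $Q$ with $N=s^{\lceil6/\varepsilon\rceil}$ and $r=r(n)$. Then $n^\varepsilon\ge s^6$, so Lemma 4(3) gives $|\mathbb EQ|\le C_k\rho/s$. Convert $Q$ into an instance by Lemma 1.

To make the optimum unique, we use the bias of [1, Lemma 1]. For integer weights, adding the unit clauses $x_i$ and $\neg x_i$ with weights $2^{-2i}$ and $2^{-2i-1}$ gives all assignments distinct values. Multiply our weights by $2^n$ times a common denominator, add these clauses, and scale back. This changes every value of $H_\Phi$ by at most $2^{-n}$. For large $s$, the resulting instance $\Phi$ therefore satisfies
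$$|H_\Phi(x)-Q(x)|\le\rho/5\quad\text{for all }x .$$
The whole construction takes polynomial time.

Run the algorithm on $\Phi$ to obtain $\sigma$. Give score $0$ to $m(\sigma)$ and score $1/3$ to each other index. Suppose that $\varphi_m$ is the only satisfiable candidate. By Lemma 4(1), $\mathrm{adv}(\Phi)\ge1/2-1/5=3/10$. If $m(\sigma)=m$, then Lemma 4(2) gives
$$\mathrm{adv}(\Phi|\sigma)\le\rho/5<\rho\cdot\mathrm{adv}(\Phi),$$
so the algorithm has failed. Thus $\xi_m=1/3$ whenever it succeeds, and $\mathbb E\,\xi_m\ge3/10>1/4$. Lemma 2 with $M=4$ completes the proof. ∎

### 3.3 Loss of Advantage in Parity Instances

The switch polynomial mixes terms of different degrees. When only degree $k$ occurs, a constant share of the advantage can always be kept. To find the constant, we place many candidates on independent coordinates of a product space. Any fixing then looks uniform to most of them.

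**Theorem 2.** Fix $k\ge3$, a rational $\delta\in(0,1)$ and $\varepsilon>0$. Unless $P=NP$ (respectively $RP=NP$), no deterministic (respectively randomized) polynomial time algorithm finds, for every $k$-parity instance, a $\lceil\delta n\rceil$-fixing $\sigma$ with
$$\mathbb E\,\mathrm{adv}(\Phi|\sigma)\ge\big((1-\delta)^k+\varepsilon\big)\,\mathrm{adv}(\Phi).$$

**Proof.** Suppose that such an algorithm exists, and put $\beta=1-\delta$. By decreasing $\varepsilon$, we may assume $\beta^k+\varepsilon\le1$. Let $M=\lceil16k^2/\varepsilon^2\rceil$ and $\eta=\varepsilon/(2M)$.

*The instance.* Apply Fact 2 to each of $\varphi_1,\dots,\varphi_M$. Write each equation as $c\,y_{u_1}\cdots y_{u_k}=1$ with $c=\pm1$, and let $B_m(y)$ be the average of the left sides in system $m$. If $\varphi_m$ is satisfiable, then $B_m(y^*)\ge1-\eta$ for some sign vector $y^*$. Otherwise $B_m\le\eta$ on sign vectors and hence, by multilinearity, on all vectors with entries in $[-1,1]$.

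Let $I_m$ be the set of pairs (equation, position) in system $m$. Create one Boolean variable $x_\omega$ for every point
$$\omega=(i_m,z_m)_{m=1}^M\ \in\ \Omega=\prod_{m=1}^M\big(I_m\times\{\pm1\}\big).$$
There are polynomially many, since $M$ is constant. Give $\Omega$ the uniform distribution, and let $v_m$ be the variable of system $m$ that occurs at $i_m$. For each variable $v$ occurring in that system, define
$$y_{m,v}(x)=\mathbb E_\omega[\,z_mx_\omega\mid v_m=v\,],$$
and put $Q(x)=\sum_mB_m(y_m(x))$.

For fixed $m$, the linear forms $y_{m,v}$ use disjoint sets of variables. So $Q$ is multilinear and homogeneous of degree $k$, and Lemma 1 gives a $k$-parity instance with $H_\Phi=Q$.

If $\varphi_m$ is satisfiable, set $x_\omega=z_my^*_{v_m}$. Then $y_m=y^*$, while $y_{m'}=0$ for $m'\ne m$. Hence $\mathrm{adv}(\Phi)\ge1-\eta$.

*The scores.* Run the algorithm to obtain $\sigma$. Let $f(\omega)$ be the value given to $x_\omega$, or $0$ if $x_\omega$ is free. Let $g=1-f^2$ be the indicator of the free variables, so that $\mathbb E_\omega g\le\beta$. Define
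$$f_m=\mathbb E_\omega[z_mf\mid v_m],\qquad g_m=\mathbb E_\omega[g\mid v_m]-\mathbb E_\omega g,\qquad \xi_m=\mathbb E_\omega\big[f_m^2+g_m^2\big].$$

The function $z_mf_m$ is the orthogonal projection of $f$ onto the space of functions of the form $z_m\psi(v_m)$. These $M$ spaces are mutually orthogonal. Similarly, $g_m$ is the projection of $g$ onto the mean-zero functions of $v_m$, and these $M$ spaces are mutually orthogonal too. Bessel's inequality gives
$$\sum_m\xi_m\le\mathbb E_\omega f^2+\mathbb E_\omega g^2=1.$$

*The value after fixing.* Every extension $x$ of $\sigma$ satisfies $|x_\omega-f(\omega)|=g(\omega)$. Therefore
$$|y_{m,v_m}(x)|\le|f_m|+\mathbb E_\omega[g\mid v_m]\le\beta+|f_m|+|g_m| .$$
Let $y'$ be $y_m(x)$ with each entry truncated to $[-\beta,\beta]$. Then $B_m(y')\le\beta^k$. A product of numbers in $[-1,1]$ changes by at most the sum of the changes of its factors. Averaging over the equations, we obtain
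$$B_m(y_m(x))\le\beta^k+k\,\mathbb E_\omega\big[|f_m|+|g_m|\big]\le\beta^k+k\sqrt{2\xi_m}.$$

Suppose that $\varphi_m$ is the only satisfiable candidate. Each other term of $Q$ is at most $\eta$. Taking expectations over the algorithm and using concavity of the square root,
$$\beta^k+\varepsilon-\eta\ \le\ \mathbb E\,\mathrm{adv}(\Phi|\sigma)\ \le\ \beta^k+k\sqrt{2\,\mathbb E\,\xi_m}+(M-1)\eta .$$
Since $M\eta=\varepsilon/2$, it follows that $\mathbb E\,\xi_m\ge\varepsilon^2/(8k^2)\ge2/M$. Lemma 2 completes the proof. ∎

### 3.4 Loss of Total Weight

For the ordinary approximation ratio, two candidates suffice. Almost all variables will be copies of one bit, which tells which candidate is satisfiable.

**Theorem 3.** There is an absolute constant $C$ such that the following holds for every rational $\delta\in(0,1)$. Unless $P=NP$ (respectively $RP=NP$), no deterministic (respectively randomized) polynomial time algorithm finds, for every weighted MAX-2-SAT instance, a $\lceil\delta n\rceil$-fixing $\sigma$ with
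$$\mathbb E\,\mathrm{OPT}(\Phi|\sigma)\ge\big(1-\delta/2+C\delta^2\big)\,\mathrm{OPT}(\Phi).$$

**Proof.** Put $W=28/\gamma_0$ and $C=(W+4)/2$. Suppose that such an algorithm exists. Then $\delta/2-C\delta^2\ge0$, since a fixing cannot increase the optimum.

*The instance.* Given formulas $\varphi_b$ for $b=\pm1$, let $\psi_b$ be their images under Fact 3, on disjoint variables. Let $L_b$ be the number of clauses of $\psi_b$. Take a new variable $z$, and let $[z\ne b]$ be the literal expressing $z\neq b$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\psi_b$ by
$$(\ell_1\vee\ell_2\vee u)\quad\text{and}\quad(\neg u\vee\ell_3\vee[z\ne b]),$$
where $u$ is new. Both can be satisfied by a choice of $u$ exactly when the original clause is true or $z\ne b$. Apply the ten-clause replacement of Fact 1 to both, and give each resulting clause weight $1/(\gamma_0L_b)$.

Call this MAX-2-SAT instance $\Psi$, and let $\nu$ be its number of variables. Its optimum subject to $z=b$ is $W$ if $\varphi_b$ is satisfiable, and at most $W-1$ otherwise.

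Add $N=\lceil\nu/\delta^2\rceil$ new variables $x_1,\dots,x_N$. The instance $\Phi$ consists of three groups of clauses:

(1) the clauses of $\Psi$, with their weights multiplied by $\delta$;

(2) $x_i\vee\neg x_l$ for all ordered pairs $i\ne l$, each with weight $1/N^2$;

(3) $x_i\vee\neg z$ and $\neg x_i\vee z$ for all $i$, each with weight $\delta/N$.

*The loss.* Suppose that $\varphi_b$ is the only satisfiable candidate. With $z$ and all $x_i$ equal to $b$, the three groups can attain their maxima simultaneously. In particular, $\mathrm{OPT}(\Phi)\le1+(W+2)\delta$.

Consider an assignment in which a fraction $q$ of the $x_i$ equal $-b$. If $z=-b$, it falls short of the optimum by at least $\delta$. If $z=b$, it falls short by at least $q(1-q)+\delta q$. This is at least $q$ when $q\le\delta$. It also equals $\delta+(q-\delta)(1-q)$, so it is at least $\delta$ when $q\ge\delta$. In every case the shortfall is at least $\min(q,\delta)$.

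*The scores.* For each sign $b$, let $q_b$ be the fraction of the $N$ variables $x_i$ that $\sigma$ fixes to $-b$, and put $d_b=\min(q_b,\delta)$. At least $\delta N-\nu\ge\delta(1-\delta)N$ of the $x_i$ are fixed, so $d_1+d_{-1}\ge\delta(1-\delta)$. Define $\xi_b=d_{-b}/(d_1+d_{-1})$.

If $\varphi_b$ is the only satisfiable candidate, the loss of $\sigma$ is at least $d_b$. Hence
$$\mathbb E[1-\xi_b]\le\frac{(\delta/2-C\delta^2)(1+(W+2)\delta)}{\delta(1-\delta)}\le\frac{1-2\delta}{2(1-\delta)}<\frac12 .$$
Lemma 2 with $M=2$ completes the proof. ∎

## 4. Sampling Guided Fixing

### 4.1 Uniform Fixing

Theorems 2 and 3 are matched by an algorithm that never reads the clauses.

**Theorem 4.** Let $\sigma$ be a uniform $r$-fixing.

(1) For every weighted MAX-SAT instance, $\mathbb E\,\mathrm{OPT}(\Phi|\sigma)\ge(1-\frac r{2n})\,\mathrm{OPT}(\Phi)$.

(2) For every $k$-parity instance with $n\ge k$, $\mathbb E\,\mathrm{adv}(\Phi|\sigma)\ge\binom{n-r}{k}\binom nk^{-1}\mathrm{adv}(\Phi)$.

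For $r=\lceil\delta n\rceil$, these factors tend to $1-\delta/2$ and $(1-\delta)^k$.

**Proof.** Complete $\sigma$ by copying an optimal assignment $x^*$ on the free variables. For (1), choose one true literal in each clause satisfied by $x^*$. It becomes false with probability $r/(2n)$.

For (2), a monomial avoids the fixed variables with probability $\binom{n-r}{k}/\binom nk$, and then it has the same value as at $x^*$. Otherwise its conditional expectation is zero. ∎

To match Theorem 1, we need a bound on the loss in terms of the standard deviation $D=(\mathbb EH_\Phi^2)^{1/2}$. As in [17], we restrict the polynomial to the line through an assignment. Mixing the completions $x^*$ and $-x^*$ gives the degrees $2j+1$ and $2j+2$ the same coefficient. This is why clause lengths $2j+1$ and $2j+2$ have the same threshold.

**Lemma 5.** Let $\Phi$ be a weighted MAX-$k$-SAT instance with $k\ge3$, $j=\lfloor(k-1)/2\rfloor$ and $A=\mathrm{adv}(\Phi)$. The expected loss of a uniform $r$-fixing is at most
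$$2(k+1)\,\frac rn\,\big(A+n^jD\big).$$

**Proof.** Put $\delta=r/n$ and $\beta=1-\delta$. First let $\tau$ fix each variable independently with probability $\delta$, to a uniform value. Take an optimal $x^*$ and write
$$p(t)=H_\Phi(tx^*)=\sum_{d=1}^kp_dt^d,$$
so that $p(1)=A$. Completing $\tau$ by $\pm x^*$ gives independent coordinates with means $\pm\beta x_i^*$. By multilinearity, the expected value of $H_\Phi$ is then $p(\pm\beta)$. Hence
$$\mathbb E\,\mathrm{adv}(\Phi|\tau)\ \ge\ \frac{1+\beta}2\,p(\beta)+\frac{1-\beta}2\,p(-\beta)=\sum_{d=1}^kp_d\,\beta^{2\lceil d/2\rceil}.$$
Since $k\le2j+2$, the right side equals
$$\beta^{2j+2}A+\sum_{d\le2j}p_d\big(\beta^{2\lceil d/2\rceil}-\beta^{2j+2}\big).$$

Each bracket lies between $0$ and $1-\beta^{2j+2}$, and $1-\beta^{2j+2}\le(k+1)\delta$. There are at most $n^{2j}$ nonconstant monomials of degree at most $2j$, and the squares of all coefficients of $H_\Phi$ sum to $D^2$. By Cauchy–Schwarz, $\sum_{d\le2j}|p_d|\le n^jD$. Thus the expected loss of $\tau$ is at most $(k+1)\delta(A+n^jD)$.

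Conditioned on its size, $\tau$ is a uniform fixing. The expected loss of a uniform fixing is nonnegative and nondecreasing in its size. The size of $\tau$ is binomial with integer mean $r$, so it is at least $r$ with probability at least $1/2$ [18]. The expected loss at size $r$ is therefore at most twice that of $\tau$. ∎

### 4.2 Fixing from the Best Sample

By Lemma 5, a small uniform fixing is harmful only when $D$ is large. In that case a few random assignments already contain one with a large advantage. We show this by the fourth moment method, as in [10, 19]. Algorithm 1 handles both cases without knowing which one holds.

---

**Algorithm 1**: Sampling guided fixing for weighted MAX-$k$-SAT

**Input**: instance $\Phi$, integer $r$

**Output**: $r$-fixing $\sigma$

**Begin**

1. draw $T=48\cdot9^k$ independent uniform assignments $z^1,\dots,z^T$;
2. let $z$ be one of them with the largest satisfied weight;
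3. independently, choose a uniform set $R$ of $r$ variables;
4. return the restriction of $z$ to $R$;

**End**

---

**Theorem 5.** For every $k\ge3$ there is a constant $c_k>0$ such that, for every weighted MAX-$k$-SAT instance and every $1\le r\le c_kn$, the output of Algorithm 1 satisfies
$$\mathrm{adv}(\Phi|\sigma)\ \ge\ \frac{c_k}{r\,n^{j-1}}\;\mathrm{adv}(\Phi)$$
with probability at least $9/10$, where $j=\lfloor(k-1)/2\rfloor$.

**Proof.** Put $\lambda=1/(80(k+1)T)$ and $c_k=\lambda/(4\cdot3^k)$. Write $H=H_\Phi$ and $A=\mathrm{adv}(\Phi)$. If $A=0$, then $H$ is identically zero, so assume $A>0$.

*Case 1: $rn^{j-1}D\ge\lambda A$.* Hölder's inequality and Fact 4 give
$$\mathbb E|H|\ge D^3/(\mathbb EH^4)^{1/2}\ge D/3^k.$$
Since $\mathbb EH=0$, the positive part $H^+$ has $\mathbb EH^+\ge D/(2\cdot3^k)$. By the Paley–Zygmund inequality,
$$\Pr\Big[H\ge\frac D{4\cdot3^k}\Big]\ge\frac{(\mathbb EH^+)^2}{4D^2}\ge\frac1{16\cdot9^k}.$$
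Some sample reaches this value with probability at least $1-e^{-3}>9/10$. As $z$ extends $\sigma$, we then have
$$\mathrm{adv}(\Phi|\sigma)\ge H(z)\ge \frac{c_kA}{rn^{j-1}}.$$

*Case 2: $rn^{j-1}D<\lambda A$.* For each $i$, the restriction of $z^i$ to $R$ is a uniform $r$-fixing. Since $r/n\le\lambda$, Lemma 5 bounds its expected loss by $4(k+1)\lambda A=A/(20T)$. By Markov's inequality and a union bound, all $T$ restrictions have loss at most $A/2$ with probability at least $9/10$. The output is one of them, so $\mathrm{adv}(\Phi|\sigma)\ge A/2$. This suffices because $rn^{j-1}\ge1$. ∎

## 5. Conclusions

The intractability theorem of [1] shows that a polynomial time backbone reduction must sometimes go wrong, unless $P=NP$. We have determined how much this costs in the worst case, under $P\ne NP$ for deterministic algorithms and $RP\ne NP$ for randomized ones.

For fixed $k\ge3$ and $r\le c_kn$, the share of the advantage that randomized algorithms can keep with probability $9/10$ is $1/(r\,n^{\lfloor(k-3)/2\rfloor})$, up to a factor $n^\varepsilon$. For $k$-parity instances with $k\ge3$, uniform fixing of a fraction $\delta$ attains the optimal expected share $(1-\delta)^k$ in the limit. For total weight, its expected relative loss $\delta/2$ is optimal to first order in $\delta$. These are worst-case statements, and they do not conflict with the success of backbone heuristics on benchmarks.

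Three questions remain. Firstly, our algorithms are randomized, and we do not know whether deterministic ones attain the same bounds. The method of conditional expectations does not apply directly, because the value of a fixing is hard to compute. Secondly, Theorem 3 is informative only for small $\delta$. The full curve would include, at $\delta=1$, the approximation threshold of weighted MAX-SAT itself. Thirdly, Theorem 2 makes no claim about systems in which almost all equations can be satisfied. It would be interesting to know whether $(1-\delta)^k$ remains optimal under that promise.
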